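# Mean Field Control with Common Noise over Lipschitz Population-Dependent Controls Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational complexity of the mean field control problem of Dayanıklı, Laurière and Zhang, in which one optimizes over population-dependent feedbacks with a prescribed Lipschitz constant. We work in dimension one, with a Gaussian initial law, unit volatilities, bounded actions, and bounded Lipschitz coefficients given by a program. Approximating the optimal cost within $\varepsilon$ is NEXP-complete, even when $1/\varepsilon$ is written in unary. Without common noise, the same problem is in NP. Hardness persists if the Lipschitz constraint is replaced by robustness to small errors in the observed distribution. We deduce an unconditional lower bound $2^{\varepsilon^{-c}}$ on the worst-case running time of deterministic algorithms. We also show that near-optimal controls in the prescribed class always have polynomial-size circuits if and only if $\mathrm{NEXP}\subset\mathrm{P/poly}$. The hard instances have costs that are quadratic in the action and non-convex in the distribution.

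## 1 Introduction

Mean field control (MFC) describes a planner who steers a large population of similar agents through its distribution [2]. When the agents only receive independent shocks, this distribution follows a deterministic path, and a good control needs to be specified only along that path. A common noise makes the path random. The control must then react to the distribution, which is an infinite-dimensional input.

Building on [3], Dayanıklı, Laurière and Zhang [1] propose to learn such controls with neural networks trained on simulated populations. Their theory concerns feedbacks that are $V$-Lipschitz in time, state and distribution. In this class, the cost is stable when the distribution is replaced by an approximation. In fixed dimension, polynomially many particles in $1/\varepsilon$ therefore suffice to *evaluate* a control within $\varepsilon$. One may hope to complete this theory with polynomial bounds on the work needed to *optimize*, and on the size of the network. We show how far such a program can go.

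We make three contributions, all in the one-dimensional setting of Section 2.

First, we prove that approximating the optimal cost over $V$-Lipschitz controls is NEXP-hard. This remains true if the Lipschitz constant may grow like a small power of $1/\varepsilon$. It also remains true with no bound on that constant, provided the control must tolerate a polynomially small error in the observed distribution.

Second, we give the matching upper bound, and we show that the problem falls into NP without common noise. Since $\mathrm{NP}\ne\mathrm{NEXP}$ is a theorem, common noise makes the problem provably harder.

Third, we show that a polynomial bound on the size of near-optimal $V$-Lipschitz controls is equivalent to $\mathrm{NEXP}\subset\mathrm{P/poly}$. We also derive a conditional lower bound for computing the information gap that is left open in [1].

The proof uses the population as a memory. The common noise draws a question, and the planner writes its answers into Fourier modes of the distribution. The idiosyncratic noise then damps these modes until the cost can still read them but a stable feedback cannot. The planner is questioned again, and must be consistent with answers that it has forgotten. It thus plays both provers of a two-prover interactive proof.

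Section 2 states the problems. Section 3 proves hardness, and Section 4 contains the upper bounds and the consequences. We discuss limitations in Section 5 and earlier work in Section 6. Three technical lemmas are proved in Appendix A.

## 2 Background

The horizon is $1$, the state space is $\mathbb R$, and actions lie in $[-1,1]$. We write $[x]$ for the projection of $x$ onto $[-1,1]$. This is the case of [1] in which the coefficients depend on the action through $[a]$, since projecting a control does not increase its Lipschitz constant.

Let $X_0\sim\mathcal N(0,1)$ and the Brownian motions $W,W^0$ be independent, and let $(\mathcal F^0_t)$ be the filtration of $W^0$. The mean of $\mu\in\mathcal P^2(\mathbb R)$ is denoted by $\bar\mu$. Let $\mathbb V_V$ be the set of controls $v(t,x,\mu)\in[-1,1]$ that are $V$-Lipschitz for the distance $|t-t'|+|x-x'|+\mathcal W_2(\mu,\mu')$. Throughout, $V>0$ is a fixed rational number and $\sigma_0\in\{0,1\}$.

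**Problem 1 (Lipschitz MFC, as in [1]).** *Find $\mathrm{val}_V=\inf_{v\in\mathbb V_V}J(v)$, where*
$$J(v)=\mathbb E\Big[\int_0^1f(t,X_t,A_t,\mu_t)\,dt+g(X_1,\mu_1)\Big],$$
$$dX_t=b(t,X_t,A_t,\mu_t)\,dt+dW_t+\sigma_0\,dW^0_t,$$
*with $\mu_t=\mathrm{Law}(X_t\mid\mathcal F^0_t)$ and $A_t=v(t,X_t,\mu_t)$.*

Suppose instead that $A_t=v(t,X_t,\tilde\mu_t)$ for an $\mathcal F^0$-progressive process $\tilde\mu$, while $b,f,g$ still use the true law $\mu_t$. We call $\tilde\mu$ a *$\delta$-observation* if, almost surely, $\mathcal W_2(\tilde\mu_t,\mu_t)\le\delta$ for all $t$.

**Problem 2 (Robust MFC).** *Minimize, over Lipschitz controls with arbitrary constant, the supremum $J_\delta(v)$ of the cost over all $\delta$-observations.*

Taking $\tilde\mu=\mu$ shows that $J_\delta\ge J$.

**Standing assumption.** The functions $b,f,g$ are bounded by $1$ and $1$-Lipschitz. An *instance* is a program $\Pi$ that evaluates them within $1/M$, given rational arguments, a finitely supported rational measure, and $M$ in unary. On inputs of length $l$, it runs for at most $|\Pi|\,l^{c_*}$ steps, where $c_*$ is a fixed, sufficiently large constant.

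**Problem 3 (Decision version).** *Given an instance, an integer $1/\varepsilon$ in unary and a rational $c$, decide whether $\mathrm{val}_V\le c$ or $\mathrm{val}_V\ge c+\varepsilon$, under the promise that one of the two holds.*

We denote the input length by $S$. Recall that NEXP is nondeterministic time $2^{\mathrm{poly}(S)}$, and that P/poly consists of the languages with polynomial-size circuits. We use the following form of the theorem of Babai, Fortnow and Lund [4]; see [5, Chapter 11] for the nonadaptive version. Dummy bits and queries make all the lengths equal.

**Theorem 2.1.** *Let $L\in\mathrm{NEXP}$. From a word $z$ one can compute in polynomial time a power of two $n\ge2$ and circuits*
$$q_1,\dots,q_n:\{\pm1\}^n\to\{\pm1\}^n,\qquad \varphi:\{\pm1\}^n\times\{\pm1\}^n\to\{0,1\}$$
*with the following property. For a "proof" $\pi:\{\pm1\}^n\to\{\pm1\}$ and uniform $r$, let*
$$\mathrm{acc}(\pi)=\mathbb P\big[\varphi\big(r,\pi(q_1(r)),\dots,\pi(q_n(r))\big)=1\big].$$
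*If $z\in L$, then $\mathrm{acc}(\pi)=1$ for some $\pi$. If $z\notin L$, then $\mathrm{acc}(\pi)\le1/2$ for every $\pi$.*

## 3 Hardness of Lipschitz and robust controls

In this section $\sigma_0=1$.

**Theorem 3.1.** *Let $L\in\mathrm{NEXP}$. From a word $z$ one can compute in polynomial time an integer $\Lambda\ge\max(V,3)$, in unary, and an instance of the form*
$$b=a,\qquad f=\lambda\big(a-u(t,x,\mu)\big)^2,\qquad g=0,$$
*with $\lambda>0$ and $u\in\mathbb V_{\Lambda^{69}}$, such that the following holds for $\varepsilon=\Lambda^{-800}$ and $\delta=\Lambda^{-313}$.*

1. *If $z\in L$, then some $v\in\mathbb V_V$ satisfies $J(v)\le J_\delta(v)\le\varepsilon$.*
2. *If $z\notin L$, then $J(v)\ge\Lambda\varepsilon$ for every $v\in\mathbb V_\Lambda$, and $J_\delta(v)\ge\Lambda\varepsilon$ for every Lipschitz $v$.*

The feedback $u$ is part of the data and satisfies $J(u)=0$. All the difficulty therefore comes from asking the control to be stable.

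### 3.1 The population as a memory

Take $n,q_j,\varphi$ from Theorem 2.1. Let $\Lambda$ be the least power of two that exceeds $n^2$, the total size of these circuits, and a large constant depending only on $V$. Inequalities between powers of $\Lambda$ are understood for this constant large enough. The parameters are as follows.

| Role | Values |
|---|---|
| Amplitudes | $\eta=\Lambda^{-300}$, $\ \eta_1=\eta\Lambda^{-9}$, $\ \alpha=\eta\Lambda^{-10}$ |
| Observation error | $\delta=\eta\Lambda^{-13}$ |
| Reading thresholds | $\theta=\eta\Lambda^{-25}$, $\ \theta_0=\eta\Lambda^{-70}$ |
| Times | $h=\Lambda^{-7}$, $\ h_*=\Lambda^{-32}$, $\ h_0=\Lambda^{-141}$, $\ t_*=20\Lambda^{-6}\log_2\Lambda$ |
| Coin extraction | $\ell=\Lambda^{-6}$, $\ \zeta=\Lambda^{-70}$ |
| Cost weight | $\lambda=\Lambda^{-146}$, so that $\varepsilon=\lambda\eta^2\Lambda^{-54}$ |

**Registers.** Let $n'=\log_2n+1$. The *slow* frequencies are $\mathsf Q=\{\Lambda,2\Lambda,\dots,n\Lambda\}$. The *fast* frequencies are $\Lambda^3+j\Lambda$ for $1\le j\le2n+n'$. We split them into sets $\mathsf R,\mathsf P,\mathsf S$ of sizes $n,n,n'$. There are at most $4\sqrt\Lambda$ frequencies in total. The *register* at frequency $k$ is
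$$y_k(\mu)=\frac2k\int\sin\big(k(x-\bar\mu)\big)\,\mu(dx).$$
It is $4$-Lipschitz for $\mathcal W_2$.

For a family $c=(c_k(s))$ indexed by the frequencies, put $\kappa=(1+s)/(1+t)$ and
$$D^c_t(y)=\sum_k\int_0^tc_k(s)\,e^{-\kappa k^2(t-s)/2}\cos(\kappa ky)\,ds.$$
Let $\nu(t,w,c)$ be the law of $w+Z+D^c_t(Z)$, where $Z\sim\mathcal N(0,1+t)$.

We write $\|\cdot\|$ for the $L^2$ norm conditional on $W^0$. The next lemma says that a small cosine drift writes into the corresponding register, and that the content then decays at rate $k^2/2$.

**Lemma 3.2.** *Let $dX_t=A_t\,dt+dW_t+dW^0_t$, where $|A_t|\le1$ and $A$ is progressive in the filtration of $(X_0,W,W^0)$. Let the $c_k$ be $\mathcal F^0$-progressive with $\int_0^1|c_k|\,ds\le\eta$, and set*
$$e_t=\int_0^t\Big\|A_s-\sum_kc_k(s)\cos\big(k(X_s-\bar\mu_s)\big)\Big\|\,ds.$$
*Almost surely, for all $t\le1$ and all frequencies $k$:*

- (a) $\big|y_k(\mu_t)-\int_0^te^{-k^2(t-s)/2}c_k(s)\,ds\big|\le8e_t+\eta\Lambda^{-100}$;
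- (b) $\mathcal W_2\big(\mu_t,\nu(t,W^0_t,c)\big)\le2e_t+\eta\Lambda^{-100}$;
- (c) $|\bar\mu_t-W^0_t|\le e_t+\eta\Lambda^4$;
- (d) *$\mu_t$ is within $\sqrt t$ of $\mathcal N(W^0_t,1+t)$ in total variation.*

**Coins.** Let $\mathrm{sq}(x)=(-1)^{\lfloor x/\ell\rfloor}$ and $\omega(x)=\mathrm{sq}(x)\min\{1,\mathrm{dist}(x,\ell\mathbb Z)/\zeta\}$. The function $\omega$ is $1/\zeta$-Lipschitz.

**Lemma 3.3.** *Let $m\le n$, and let $s_0<\dots<s_{m+1}$ be times with gaps at least $h$. Conditionally on $\mathcal F^0_{s_0}$ and $W^0_{s_{m+1}}$, the vector $(\mathrm{sq}(W^0_{s_j}))_{1\le j\le m}$ is within $\Lambda^{-2}$ of uniform in total variation.*

**Boolean functions.** We use the convention $\operatorname{sign}0=1$. For $H:\{\pm1\}^m\to[-2,2]$ and $\gamma>0$, define
$$H^\gamma(y)=H(\operatorname{sign}y)\,\min\Big\{1,\big(\min_j|y_j|/\gamma-1\big)_+\Big\}.$$
This function vanishes if some $|y_j|\le\gamma$, and equals $H(\operatorname{sign}y)$ if all $|y_j|\ge2\gamma$. It is $2/\gamma$-Lipschitz for the maximum norm on each closed orthant, hence everywhere.

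### 3.2 The target feedback

Let $t_j=jh$. For an interval $I$, let $\chi_I$ be the symmetric tent function with support $I$ and integral $1$. We set
$$u(t,x,\mu)=u_0(t,\mu)+\sum_ku_k(t,\mu)\cos\big(k(x-\bar\mu)\big),$$
where the coefficients are supported in five successive stages.

**Stage 1 (draw a random string).** For the $j$-th frequency $k\in\mathsf R$, let $u_k=\eta\,\chi_{[t_j,t_j+h_0]}(t)\,\omega(\bar\mu)$. Write $r_j=\mathrm{sq}(W^0_{t_j})$ for $1\le j\le n$.

**Stage 2 (collect $n$ answers).** Let $I_2=[t_{n+1},t_{n+2}]$. For $k\in\mathsf P$, let $u_k=\eta_1\chi_{I_2}(t)\,[y_k/\theta_0]$. The target reinforces whichever sign the planner starts to write.

**Stage 3 (choose an answer to check).** Repeat Stage 1 with the frequencies in $\mathsf S$ and the times $t_{n+3},\dots,t_{n+n'+2}$. We read the signs $\mathrm{sq}(W^0_{t_j})$ at these times as a pair $(i,\beta)\in\{1,\dots,n\}\times\{\pm1\}$. Let $k_*$ be the frequency that stores $\beta$.

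**Stage 4 (store the question).** Let $I_4=[t_{n+n'+3},\tau]$ with $\tau=t_{n+n'+4}$. Let $H_j(r,i,\beta)$ be the $j$-th bit of $q_i(r)$. For the $j$-th frequency $k\in\mathsf Q$, let
$$u_k=\eta_1\chi_{I_4}(t)\,H_j^{\eta/8}(y_{\mathsf R},y_{\mathsf S}).$$

**Stage 5 (ask again).** Let $I_5=[t_*,t_*+h_*]$ and $\alpha(t)=\alpha h_*\chi_{I_5}(t)$. Then $\alpha(t)\le2\alpha$, and $\alpha(t)\ge\alpha$ on the middle half of $I_5$. With $G(r,p,i,\beta)=\varphi(r,p)(p_i-\beta)$, let
$$u_0=\alpha(t)\Big([y_{k_*}/\theta]+G^\theta(y_{\mathsf R},y_{\mathsf P},y_{\mathsf S})\Big).$$
If the answers $p$ pass the test, the planner must repeat $p_i$. Otherwise it must guess $\beta$.

**Regularity.** Clearly $|u|\le1$. Varying a tent, a cosine or $\omega$ contributes $O(\Lambda^{-18})$ to the Lipschitz constant of $u$, the largest term being $4\eta/h_0^2$. The dependence on the registers contributes
$$O\Big(\frac{n\eta_1}{h\theta_0}\Big)=O(n\Lambda^{68}),\qquad O\Big(\frac{n\eta_1}{h\eta}\Big)=O(n\Lambda^{-2}),\qquad O\Big(\frac\alpha\theta\Big)=O(\Lambda^{15})$$
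in Stages 2, 4 and 5 respectively. Hence $u\in\mathbb V_{\Lambda^{69}}$, and $f=\lambda(a-u)^2$ is bounded by $1$ and $1$-Lipschitz. The formulas can be evaluated in time polynomial in $\Lambda$ and the input length, with an absolute exponent. After padding the program, we obtain an instance of length $\Lambda^{O(1)}$.

**Decay.** We have $\tau=O(\Lambda^{-13/2})$, so $e^{-k^2(t-s)/2}\ge1/2$ for all $k$ when $s\le t\le\tau$. The same bound holds for slow $k$ when $t\in I_5$. For fast $k$, $s\le\tau$ and $t\in I_5$, both $k^2(t-s)/2$ and $\kappa k^2(t-s)/2$ equal $(10/\ln2+o(1))\ln\Lambda$. Since $14<10/\ln2<15$,
$$\Lambda^{-15}\le e^{-k^2(t-s)/2}\le e^{-\kappa k^2(t-s)/2}\le\Lambda^{-14}.\tag{1}$$

**Clean coins.** Let $\Omega_0$ be the event that, at every coin time $t_j$,
$$\mathrm{dist}(W^0_{t_j},\ell\mathbb Z)\ge3\zeta\qquad\text{and}\qquad\sup_{t_j\le t\le t_j+h_0}|W^0_t-W^0_{t_j}|\le\zeta.$$
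The first condition fails with probability $O(\zeta/\ell+\zeta/\sqrt h)=O(\Lambda^{-64})$. The second fails with probability $O(e^{-\Lambda/2})$. A union bound gives $\mathbb P(\Omega_0^c)\le\Lambda^{-60}$.

For $q\in\{\pm1\}^n$, let $c^q$ be the family equal to $\eta_1\chi_{I_4}$ times the $j$-th bit of $q$ at the $j$-th slow frequency, and to zero at the fast frequencies. Along a trajectory, $q$ denotes the question $q_i(r)$.

**Lemma 3.4.** *In the setting of Lemma 3.2, suppose that $c_k(t)=u_k(t,\mu'_t)$ for $k\notin\mathsf P$, where $\mathcal W_2(\mu'_t,\mu_t)\le\delta$. Suppose that $c_k$ is supported in $I_2$ for $k\in\mathsf P$. For the $j$-th $k\in\mathsf P$, define the $\mathcal F^0_{t_{n+2}}$-measurable answer*
$$p_j=\operatorname{sign}\int_{I_2}e^{k^2s/2}c_k(s)\,ds.$$
*On $\Omega_0\cap\{e_1\le2\eta\Lambda^{-26}\}$, the following hold.*

- (i) *Once written, each register of $\mu_t$ in $\mathsf R\cup\mathsf S$ has the sign of its coin up to time $\tau$ and on $I_5$. Its modulus is at least $\eta/3$ up to time $\tau$, and at least $2\theta$ on $I_5$.*
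- (ii) *We have $c_k=c^q_k$ for $k\in\mathsf Q$, and $\mathcal W_2(\mu_t,\nu(t,W^0_t,c^q))<\delta$ for $t\in I_5$.*
- (iii) *For $t\in I_5$, there is $\vartheta_t\in[0,1]$ such that*
$$u(t,\cdot,\mu_t)=\alpha(t)\big(\beta+\vartheta_t\,\varphi(r,p)(p_i-\beta)\big).$$
*We can take $\vartheta_t=1$ if $|y_k(\mu_t)|\ge2\theta$ for all $k\in\mathsf P$.*

*Proof.* On this event, the errors in Lemma 3.2(a) and (b) are smaller than $\theta$. By (c), the mean of $\mu'_t$ stays within $2\zeta$ of $W^0_{t_j}$ during each coin window. The factor $\omega$ therefore equals the coin throughout that window. Now (a) and the decay bounds give (i).

The registers of $\mu'_t$ differ from those of $\mu_t$ by at most $4\delta$. During Stage 4, the coin registers of $\mu'_t$ thus have the correct signs and modulus at least $\eta/4$. This gives $c_k=c^q_k$ on $\mathsf Q$. By (1), $|D^c_t-D^{c^q}_t|\le4\sqrt\Lambda\,\eta\Lambda^{-14}$ on $I_5$. Together with (b), this proves (ii).

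By (i), $[y_{k_*}/\theta]=\beta$ on $I_5$. If some register in $\mathsf P$ has modulus at most $\theta$, then $G^\theta=0$. Otherwise, (a) shows that the signs of these registers are the $p_j$. This proves (iii). ∎

### 3.3 From proofs to controls and back

**Proposition 3.5.** *If $\mathrm{acc}(\pi)=1$ for some $\pi$, then some $v\in\mathbb V_V$ satisfies $J_\delta(v)\le\varepsilon$.*

*Proof.* Define $v$ by the same formula as $u$, with two changes. For the $j$-th $k\in\mathsf P$, replace $u_k$ by
$$v_k=\eta_1\chi_{I_2}(t)\,(\pi\circ q_j)^{\eta/8}(y_{\mathsf R}).$$
Replace $u_0$ by $v_0=\alpha(t)\,\pi^{\eta_1/8}(y_{\mathsf Q})$. For the other frequencies, $v_k=u_k$. Stages 2 and 5 now contribute $O(n\Lambda^{-2})$ and $O(\alpha/\eta_1)=O(1/\Lambda)$ to the Lipschitz constant. Hence $v$ is $O(1/\Lambda)$-Lipschitz and belongs to $\mathbb V_V$.

Fix a $\delta$-observation $\tilde\mu$. The cost is $\lambda\,\mathbb E\,\mathcal C$, where
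$$\mathcal C=\int_0^1\|A_t-u(t,X_t,\mu_t)\|^2\,dt.\tag{2}$$
Apply Lemma 3.2 with $c_k(t)=v_k(t,\tilde\mu_t)$. Centering the cosines at the mean of $\tilde\mu_t$ instead of $\mu_t$ changes the action by at most
$$\delta\sum_kk|c_k(t)|\le\eta\Lambda^{-100}.\tag{3}$$
Thus $e_t\le\eta\Lambda^{-100}$ for $t\le t_*$, and $e_1\le2\alpha h_*$. In particular, Lemma 3.4 applies on $\Omega_0$.

We first work on $\Omega_0$. In Stages 1, 3 and 4, the coefficients of $u$ take the same values at $\mu_t$ and $\tilde\mu_t$, as the proof of Lemma 3.4 shows. In Stage 2, part (i) gives $c_k=\eta_1\chi_{I_2}\,\pi(q_j(r))$. Hence $p_j=\pi(q_j(r))$ and $\varphi(r,p)=1$.

In Stage 5, the registers of $\mu_t$ in $\mathsf P$ have modulus at least $\eta_1\Lambda^{-15}-\theta\ge2\theta$. The target is therefore $\alpha(t)p_i$. The slow registers of $\tilde\mu_t$ have signs $q$ and modulus at least $\eta_1/2-\theta-4\delta\ge\eta_1/4$. The action is therefore $\alpha(t)\pi(q)=\alpha(t)p_i$ as well.

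Apart from (3), a cost arises only in Stage 2. There, Lemma 3.2(a) gives
$$p_j\,y_k(\mu_t)\ge\frac{\eta_1}2\int_0^t\chi_{I_2}\,ds-\theta_0.$$
So $u_k(t,\mu_t)=c_k(t)$ as soon as $\int_0^t\chi_{I_2}\,ds\ge4\theta_0/\eta_1$. Since $\chi_{I_2}\le2/h$, on $\Omega_0$ we have
$$\mathcal C\le2(2n\eta_1)^2\,\frac2h\,\frac{4\theta_0}{\eta_1}+2\eta^2\Lambda^{-200}\le\eta^2\Lambda^{-70}.$$

Outside $\Omega_0$, we use that $|v(t,x,\tilde\mu_t)-v(t,x,\mu_t)|\le\delta$, and that $v=u$ outside Stages 2 and 5. This yields
$$\mathcal C\le2\delta^2+2(2n\eta_1)^2\,\frac2h+2(8\alpha)^2h_*\le\eta^2.$$
Altogether, the cost is at most $\lambda\eta^2(\Lambda^{-70}+\Lambda^{-60})\le\varepsilon$. ∎

For the converse, we read a proof from the actions taken in Stage 5. The slack in (4) below will be used in Section 4.

**Proposition 3.6.** *Let $v$ be a Lipschitz control. Let $\pi_{t,w,x}$ be a measurable family of proofs, indexed by $I_5\times[-1,1]\times[-2,2]$, such that*
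$$\pi_{t,w,x}(q)\;v\big(t,x,\nu(t,w,c^q)\big)\ge-\alpha/4\qquad\text{for all }q\in\{\pm1\}^n.\tag{4}$$
*Suppose that $\mathrm{acc}(\pi_{t,w,x})\le3/4$ for all $(t,w,x)$. Then $J_\delta(v)\ge\Lambda\varepsilon$. If $v\in\mathbb V_\Lambda$, then also $J(v)\ge\Lambda\varepsilon$.*

*Proof.* **The observation.** Write $\nu_t=\nu(t,W^0_t,c^q)$. For the second claim, take $\tilde\mu=\mu$. For the first claim, take $\tilde\mu_t=\mu_t$ before $t_*$. From $t_*$ on, take $\tilde\mu_t=\nu_t$ until $\mathcal W_2(\mu_t,\nu_t)\ge\delta$ or $I_5$ ends, and return to $\tilde\mu_t=\mu_t$ afterwards. This concatenates well-posed equations at $\mathcal F^0$-stopping times, and defines a $\delta$-observation.

Define $\mathcal C$ by (2), and take $c_k(t)=u_k(t,\mu_t)$ in Lemmas 3.2 and 3.4. Let $\Omega_1=\Omega_0\cap\{\mathcal C\le\alpha^2h_*\}$. On $\Omega_1$,
$$e_1\le\sqrt{\mathcal C}+3\alpha h_*\le2\eta\Lambda^{-26}.$$
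By Lemma 3.4(ii), $\mathcal W_2(\mu_t,\nu_t)<\delta$ throughout $I_5$. For both choices of observation we obtain, on $\Omega_1$ and in the interior of $I_5$,
$$|v(t,x,\tilde\mu_t)-v(t,x,\nu_t)|\le\Lambda\delta\le\alpha/4.\tag{5}$$

**An event on which the planner errs.** Fix $t$ in the middle half $I'$ of $I_5$. Define a random set $B_t\subset[-2,2]$ as follows. It is empty if $|W^0_t|>1$. Otherwise it consists of the $x$ such that
$$\beta=-\pi_{t,W^0_t,x}(q)\qquad\text{and}\qquad\big(\varphi(r,p)=0\ \text{ or }\ p_i=\beta\big).$$
On $\Omega_1$, if $x\in B_t$, then the target equals $\alpha(t)\beta$ by Lemma 3.4(iii). By (4) and (5), $\beta\,v(t,x,\tilde\mu_t)\le\alpha/2$. The action therefore misses the target by at least $\alpha/2$. Consequently,
$$\mathcal C\ge\mathbf 1_{\Omega_0}\,\frac{\alpha^2}4\int_{I'}\mu_t(B_t)\,dt.\tag{6}$$
This inequality also holds when $\mathcal C>\alpha^2h_*$, since its right-hand side is at most $\alpha^2h_*/8$. So it holds almost surely.

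**The probability of that event.** Let $\xi=W^0_t+Z$, with $Z\sim\mathcal N(0,1+t)$ independent of everything else. Since $t\le\Lambda^{-5}$, Lemma 3.2(d) gives
$$\mathbb E\,\mu_t(B_t)\ge\mathbb P(\xi\in B_t)-\Lambda^{-2}.$$
With probability at least $1/2$, we have $|W^0_t|\le1$ and $|\xi|\le2$. Conditioning on such values of $(W^0_t,\xi)$ fixes the proof $\pi=\pi_{t,W^0_t,\xi}$. By Lemma 3.3, this proof fails the test at $r$ with conditional probability at least $1/4-\Lambda^{-2}$.

Condition further on $\mathcal F^0_{t_{n+2}}$, which fixes $r$ and $p$, and suppose that $\pi$ fails at $r$. If $\varphi(r,p)=1$, choose $j$ with $p_j\ne\pi(q_j(r))$. If $\varphi(r,p)=0$, choose any $j$. In both cases, the outcome $(i,\beta)=(j,-\pi(q_j(r)))$ puts $\xi$ in $B_t$. By Lemma 3.3, this outcome has conditional probability at least $1/(2n)-\Lambda^{-2}$.

Hence $\mathbb P(\xi\in B_t)\ge1/(17n)$. Taking expectations in (6),
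$$\lambda\,\mathbb E\,\mathcal C\ge\frac{\lambda\alpha^2h_*}8\Big(\frac1{17n}-\Lambda^{-2}-\Lambda^{-60}\Big)\ge\lambda\eta^2\Lambda^{-53}=\Lambda\varepsilon.\qquad∎$$

*Proof of Theorem 3.1.* The instance was constructed in Section 3.2. The first claim is Proposition 3.5. If $z\notin L$, every proof is accepted with probability at most $1/2$. We then apply Proposition 3.6 with $\pi_{t,w,x}(q)=\operatorname{sign}v(t,x,\nu(t,w,c^q))$. ∎

## 4 Consequences for numerical methods

### 4.1 The exact complexity

**Discretization.** Fix an integer $m$ and use the time step $m^{-2}$. Cut the line into polynomially many intervals of equal Gaussian mass, and round the median of each to $m^{-2}\mathbb Z$. This approximates a standard Gaussian within $O(m^{-2})$ in $L^2$. Use this rounding for $X_0$ and for the normalized Brownian increments, and round the computed drift to $m^{-1}\mathbb Z$. The Euler scheme then lives on a grid of $\mathrm{poly}(m)$ points.

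A *node* is a time step together with the preceding rounded increments of $\sigma_0W^0$. A *table* assigns an action in $m^{-1}\mathbb Z\cap[-1,1]$ to each pair of a node and a grid point. By forward recursion, a table determines the conditional law $\hat\mu$ of the scheme at every node. It also determines a discrete cost $\hat J$, with $f$ and $g$ evaluated within $1/m$. These quantities are computable in time polynomial in $|\Pi|$ and the size of the table.

Each entry $e$ of the table thus carries an action $a_e$ and a point $z_e=(t,x,\hat\mu)$. We say that the table *follows* $v$ if $|a_e-v(z_e)|\le C_1/m$ for all $e$, where $C_1$ is a sufficiently large constant depending only on $V$.

**Lemma 4.1.** *If a table follows $v\in\mathbb V_V$, then $|\hat J-J(v)|\le C/m$, where $C$ depends only on $V$.*

**Theorem 4.2.** *Problem 3 is NEXP-complete under polynomial-time many-one reductions when $\sigma_0=1$. It belongs to NP when $\sigma_0=0$.*

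*Proof.* Hardness follows from Theorem 3.1 with threshold $c=\varepsilon$.

For the upper bounds, compute numbers $d_{ee'}$ with $0\le d_{ee'}-\mathrm{dist}(z_e,z_{e'})\le1/m$. In dimension one, $\mathcal W_2$ is obtained by sorting. Call a table *admissible* if $|a_e-a_{e'}|\le Vd_{ee'}+1/m$ for all $e,e'$.

Rounding the values of any $v\in\mathbb V_V$, forward in time, gives an admissible table that follows $v$. Conversely, an admissible table follows its McShane envelope
$$v(z)=\Big[\min_e\big(a_e+V\,\mathrm{dist}(z,z_e)\big)\Big].\tag{7}$$
Indeed, this control belongs to $\mathbb V_V$ and satisfies $a_e-(V+1)/m\le v(z_e)\le a_e$.

By Lemma 4.1, the least cost of an admissible table is within $\varepsilon/4$ of $\mathrm{val}_V$ for a suitable $m=O(1/\varepsilon)$. It therefore suffices to guess an admissible table and check that $\hat J\le c+\varepsilon/2$. A table has $2^{\mathrm{poly}(m)}$ entries when $\sigma_0=1$. When $\sigma_0=0$, there is one node per time step, so it has $\mathrm{poly}(m)$ entries. ∎

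**Corollary 4.3.** *There is $c>0$ such that no deterministic or nondeterministic algorithm solves Problem 3 with $\sigma_0=1$ in time $O(2^{S^c})$. In particular, this problem has no polynomial-time many-one reduction to the case $\sigma_0=0$.*

*Proof.* By the nondeterministic time hierarchy theorem [5], some $L\in\mathrm{NEXP}$ is not in nondeterministic time $O(2^{|z|})$. Theorem 3.1 maps $z$ to an input of length $S\le|z|^{O(1)}$. This proves the first claim for small $c$. The second follows from Theorem 4.2. ∎

In the hard instances, $S$ is polynomial in $1/\varepsilon$, so the lower bound has the form $2^{\varepsilon^{-c}}$.

**Remark 4.4.** The $N$-particle cost $J^N$ of [1] satisfies $\sup_{v\in\mathbb V_V}|J^N(v)-J(v)|=O(N^{-1/4})$ in our setting, by conditional propagation of chaos [2, Vol. II, Theorem 2.12]. Approximating $\inf_{\mathbb V_V}J^N$ is therefore also NEXP-hard, with $N$ polynomial in $1/\varepsilon$.

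### 4.2 The size of near-optimal controls

From now on $\sigma_0=1$. Let $N=\varepsilon^{-4}$. We say that $v$ has *size at most $s$ at accuracy $\varepsilon$* if a Boolean circuit with $s$ gates computes $v(t,x,\frac1N\sum_j\delta_{x^j})$ within $\varepsilon$, whenever $t\in[0,1]$ and $x,x^1,\dots,x^N\in[-1/\varepsilon,1/\varepsilon]$ are multiples of $\varepsilon$.

Polynomial size covers the architectures of [1]: fixed-depth feedforward, convolutional or symmetric networks with sigmoid activations and polynomially many weights of polynomial bit length, applied to particles, moments or histograms.

We use two results of Impagliazzo, Kabanets and Wigderson [7]. Here MA is the class of languages with polynomial-size certificates that can be checked in randomized polynomial time.

- $\mathrm{NEXP}\subset\mathrm{P/poly}$ if and only if $\mathrm{NEXP}=\mathrm{MA}$.
- If $\mathrm{NEXP}\subset\mathrm{P/poly}$, then for every exponential-time verifier, each accepted input has a witness that is the truth table of a polynomial-size circuit. See [8] for this formulation.

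**Theorem 4.5.** *The following are equivalent.*

1. *For every instance and every $\varepsilon$, some $v\in\mathbb V_V$ satisfies $J(v)\le\mathrm{val}_V+\varepsilon$ and has size at most a fixed polynomial in $|\Pi|+1/\varepsilon$ at accuracy $\varepsilon$.*
2. $\mathrm{NEXP}\subset\mathrm{P/poly}$.

*The first statement implies the second even if it is assumed only for the instances and accuracies of Theorem 3.1, and $v$ is allowed the Lipschitz constant $\varepsilon^{-1/800}$.*

*Proof.* Assume the weakened first statement, and let $z\in L\in\mathrm{NEXP}$. We obtain $v\in\mathbb V_\Lambda$ of polynomial size with $J(v)\le2\varepsilon<\Lambda\varepsilon$.

By [9] and truncation, there are $N$ points in $[-1/(4\varepsilon),1/(4\varepsilon)]$ whose empirical measure is within $O(\varepsilon)$ of $\mathcal N(0,1)$ in $\mathcal W_2$. Fix $(t,w,x)$ as in Proposition 3.6. Scale these points by $\sqrt{1+t}$ and apply the $2$-Lipschitz map $y\mapsto w+y+D^{c^q}_t(y)$. The resulting empirical measure is within $O(\varepsilon)$ of $\nu(t,w,c^q)$.

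Each of these points is an affine function of $q$. We hard-wire its coefficients, rounded to precision $\varepsilon/(n+1)$. Feeding the rounded points and the rounded $(t,x)$ into the circuit for $v$ gives $v(t,x,\nu(t,w,c^q))$ within $O(\Lambda\varepsilon)\le\alpha/4$. The sign of the output defines a proof $\pi_{t,w,x}$ that satisfies (4), depends measurably on $(t,w,x)$, and has a polynomial-size circuit.

By Proposition 3.6, one of these proofs is accepted with probability greater than $3/4$. If $z\notin L$, no proof is accepted with probability greater than $1/2$. The circuit of the proof is therefore a certificate that can be checked by sampling. Thus $\mathrm{NEXP}=\mathrm{MA}$, and the second statement follows.

Conversely, assume $\mathrm{NEXP}\subset\mathrm{P/poly}$. Apply the second result above to the verifier in the proof of Theorem 4.2. Use accuracy $\varepsilon/2$, and let the threshold be the least multiple of $\varepsilon/4$ above $\mathrm{val}_V$. We obtain an admissible table, described by a polynomial-size circuit, whose envelope (7) is $\varepsilon$-optimal. Given that circuit and the instance, one can evaluate (7) within $\varepsilon$ in exponential time. Since $\mathrm{EXP}\subset\mathrm{P/poly}$, each output bit has a polynomial-size circuit. ∎

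### 4.3 The information gap

For a summary $\psi$ of the distribution, let $\mathbb V_V^\psi$ consist of the controls in $\mathbb V_V$ of the form $\tilde v(t,x,\psi(\mu))$. The authors of [1] ask when the *information gap* $\inf_{\mathbb V_V^\psi}J-\mathrm{val}_V$ can be closed. We consider two summaries from their experiments.

**Corollary 4.6.** *Let $\psi$ be constant, or let $\psi(\mu)=\bar\mu$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm computes the information gap of every instance within $\varepsilon$ in time $2^{\mathrm{poly}(|\Pi|+1/\varepsilon)}$.*

*Proof.* In both cases, $v\in\mathbb V_V$ if and only if $\tilde v$ is $V$-Lipschitz, as one sees by testing on Dirac masses. In the discrete scheme, the arguments of $\tilde v$ stay in a box of dimension at most three and of side $\mathrm{poly}(m)$.

Consider the McShane envelopes of all arrays with values in $m^{-1}\mathbb Z\cap[-1,1]$ on a grid of mesh $1/m$ in this box. There are $2^{\mathrm{poly}(m)}$ of them, and every $V$-Lipschitz $\tilde v$ is within $O(1/m)$ of one of them on the box. For each envelope, compute the table obtained by rounding its values, and the cost of that table. By Lemma 4.1, the least of these costs is within $O(1/m)$ of $\inf_{\mathbb V_V^\psi}J$.

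This infimum can thus be approximated in exponential time. An exponential-time algorithm for the gap would then solve Problem 3 in exponential time, and Theorem 4.2 would give $\mathrm{EXP}=\mathrm{NEXP}$. ∎

## 5 Conclusion and limitations

**Conclusion.** In fixed dimension, Lipschitz continuity makes population-dependent controls cheap to evaluate, but it does not make them cheap to optimize. Already on the line, one common Brownian motion moves the problem from NP to NEXP-complete. Any polynomial-time guarantee for a deterministic method therefore needs assumptions beyond those of [1]. The same is true of polynomial bounds on network size in the prescribed class, unless $\mathrm{NEXP}\subset\mathrm{P/poly}$.

**Limitations.** These are worst-case results. The hard costs are designed for the reduction, they are not convex in the distribution, and we have not optimized the exponents. The results do not say that training fails on the benchmarks of [1]. Nor do they concern unconstrained controls with exact observations, for which our instances are trivial.

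For randomized polynomial-time methods, the obstruction is conditional on $\mathrm{NEXP}\ne\mathrm{BPP}$. For Problem 2 we prove hardness but no matching upper bound. Finally, our construction needs the idiosyncratic noise to erase the memory, and we do not know the complexity under common noise alone.

## 6 Related work

Problem 1 and the information gap come from [1]. Problem 2 is a worst-case variant of the perturbed problem of that paper, with the error entering only through the control. Quantitative work on MFC has mostly concerned approximation errors. Sharp particle rates are studied in [10, 11], the latter including additive common noise, and Fourier approximations of smooth convex problems are studied in [12]. Lower bounds for symmetric networks such as [13] concern the embedding dimension needed for universality. None of these works gives a lower bound on the time needed to optimize.

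The closest complexity result that we know of in the mean field literature is due to Yardim, Goldman and He [14]. They prove PPAD-completeness of equilibrium computation in finite-state Lipschitz mean field games. Our problem is cooperative, has a fixed one-dimensional state space, and admits an unconditional lower bound.

It is classical that restricted information makes control harder. Finite-horizon partially observed Markov decision problems are PSPACE-complete [15]. NEXP-completeness appears for memoryless policies in succinctly described partially observed models [16], and for decentralized control [17]. Imperfect recall causes hardness even with one player [18]. In these works, the information structure is part of the model. In Problem 1, a single planner observes the whole distribution, and the loss of information has to be produced by diffusion and the Lipschitz bound.

Two further ideas in the proof are borrowed. Checking a list of answers by repeating one question is the two-prover construction of Fortnow, Rompel and Sipser [6]. Hiding information at an amplitude that only a non-robust rule can read appears in work on adversarially robust classification [19, 20]. Finally, our instances are imitation problems. The lower bounds of [21] for smooth imitators in continuous control are statistical, whereas here the feedback to be imitated is known exactly.

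## A Proofs of the technical lemmas in Sections 3 and 4

**Proof of Lemma 3.2.** By adaptedness, $\mu_t$ is also the law of $X_t$ given the whole path $W^0$. We freeze this path, so that the $c_k$ become deterministic. All expectations in this proof are conditional on it.

Put $\rho=\eta\Lambda^4$, so that $\sum_k(1+k)\int_0^1|c_k|\,ds\le\rho$. Define
$$Y_t=X_0+W_t,\qquad U_t=\int_0^tA_s\,ds,\qquad U'_t=\sum_k\int_0^tc_k(s)\cos(kY_s)\,ds.$$
Then $X_t=W^0_t+Y_t+U_t$ and $\|U_t\|\le\rho+e_t$, which gives (c). Since $|A|\le1$, Girsanov's theorem bounds the relative entropy of the law of $Y_t+U_t$ with respect to that of $Y_t$ by $t/2$. Pinsker's inequality gives (d).

We have $X_s-\bar\mu_s-Y_s=U_s-\mathbb EU_s$. The Lipschitz bound on the cosines therefore yields
$$\|U_t-U'_t\|\le e_t+\rho(\rho+e_t)\le2e_t+\rho^2.\tag{8}$$
It remains to study the law of $W^0_t+Y_t+U'_t$.

*Proof of (a).* Since $|U'_t|\le\rho$ and $\mathbb E\sin(kY_t)=0$, Taylor's formula shows that the register $y_k$ of this law equals
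$$2\,\mathbb E\big[\cos(kY_t)(U'_t-\mathbb EU'_t)\big]+O(k\rho^2).$$
We have $|\mathbb E\cos(kY_t)|\le e^{-\Lambda^2/2}$. For $s\le t$ and any frequency $l$,
$$2\,\mathbb E[\cos(kY_t)\cos(lY_s)]=e^{-k^2(t-s)/2}\Big(e^{-(k-l)^2(1+s)/2}+e^{-(k+l)^2(1+s)/2}\Big).$$
Distinct frequencies differ by at least $\Lambda$. The register thus equals
$$\int_0^te^{-k^2(t-s)/2}c_k(s)\,ds+O\big(\Lambda^3\rho^2+\rho e^{-\Lambda^2/2}\big).$$
Since $\Lambda^3\rho^2=\eta\Lambda^{-289}$, part (a) follows from (8) and the $4$-Lipschitz property of $y_k$.

*Proof of (b).* For $s\le t$, write $Y_s=\kappa Y_t+B_s$. The centered Gaussian process $B$ is independent of $Y_t$, and $\operatorname{Var}B_s=\kappa(t-s)$. Hence $U'_t=\Delta(Y_t,B)$, where
$$|\Delta|\le\rho,\qquad|\partial_y\Delta|\le\rho,\qquad\mathbb E\,\Delta(y,B)=D^c_t(y).$$
The map $T_B(y)=y+\Delta(y,B)$ is an increasing bijection. Let $\Phi$ be the distribution function of $Y_t$. Then $Y_t+U'_t$ has the continuous, strictly increasing distribution function $F(z)=\mathbb E\,\Phi(T_B^{-1}z)$.

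Fix $y$, and set $z=F^{-1}(\Phi(y))$ and $\xi=T_B^{-1}z-y$. We have $\mathbb E\,\Phi(y+\xi)=\Phi(y)$ and $|T_B^{-1}z-z|\le\rho$. These imply $|z-y|\le\rho$ and $|\xi|\le2\rho$. We claim that
$$|\mathbb E\,\xi|\le C\rho^2(1+|y|).$$
This is immediate if $|y|\ge1/\rho$. Otherwise, $|\Phi''|\le C(1+|y|)\Phi'(y)$ on $[y-2\rho,y+2\rho]$, and the claim follows by expanding $\mathbb E\,\Phi(y+\xi)=\Phi(y)$ to second order.

Taking expectations in $z=y+\xi+\Delta(y+\xi,B)$ now gives
$$F^{-1}(\Phi(y))=y+D^c_t(y)+O\big(\rho^2(1+|y|)\big).$$
The variable $F^{-1}(\Phi(Y_t))$ has the law of $Y_t+U'_t$. So the law of $W^0_t+Y_t+U'_t$ is within $O(\rho^2)$ of $\nu(t,W^0_t,c)$ in $\mathcal W_2$. Together with (8), this proves (b). ∎

**Proof of Lemma 3.3.** Fix $1\le j\le m$, and condition in addition on all $W^0_{s_l}$ with $l\ne j$. Then $W^0_{s_j}$ is Gaussian with variance at least $h/2$. A translation by $\ell$ reverses $\mathrm{sq}$, and changes this Gaussian law by at most $\ell/\sqrt h$ in total variation. The $j$-th sign is thus within $\ell/\sqrt h$ of a fair coin.

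By averaging, the same is true when the additional conditioning is only on the preceding signs. Coupling the signs one at a time with independent fair coins gives a total error of at most $n\ell/\sqrt h\le\Lambda^{-2}$. ∎

**Proof of Lemma 4.1.** Run the scheme $\hat X$ with the roundings of the variables $X_0,W,W^0$ that drive $X$. Let $d_j$ be the unconditional $L^2$ distance between $X_{j/m^2}$ and $\hat X_j$.

The law $\hat\mu_j$ at the current node is also the law of $\hat X_j$ given all of $W^0$. For $t$ in the $j$-th time step, boundedness of the drift therefore gives
$$\big(\mathbb E\,\mathcal W_2(\mu_t,\hat\mu_j)^2\big)^{1/2}\le\big(\mathbb E|X_t-\hat X_j|^2\big)^{1/2}\le d_j+C/m.$$
Since the table follows $v$, the two actions differ by at most $C(d_j+1/m)$ in $L^2$. The same then holds for the two drifts. Each rounded increment has error $O(m^{-3})$. Hence
$$d_{j+1}\le(1+Cm^{-2})\,d_j+Cm^{-3},\qquad d_0\le Cm^{-2}.$$
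Iterating over the $m^2$ steps gives $\max_jd_j\le C/m$. The bound on the costs follows because $f$ and $g$ are Lipschitz. ∎
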